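\documentclass[pra,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Hi}{\widetilde H}
\newcommand{\Ui}{\widetilde U}
\newcommand{\Fwc}{F_{\rm wc}}
\newcommand{\Fav}{F_{\rm avg}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\KK}{\mathsf K}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{Sharp Worst-Case Fidelity Bounds for Quantum Gates\\ at Every Order of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much fidelity is guaranteed by cancelling a bounded Hamiltonian error to order $N$. Consider a finite-dimensional system and bath whose nominal gate is exact, whose first $N$ interaction-picture Dyson terms vanish, and whose error Hamiltonian has time-integrated norm at most $L$. We prove that the smallest possible worst-case fidelity is $\cos\min\{\Theta_N(L),\pi/2\}$, where $\Theta_N$ is a hyperelliptic integral that does not depend on the dimension. For each $N$, one smooth single-qubit pulse attains the bound at every error strength up to the point where the fidelity vanishes. At second order its error curve is Euler's figure-eight elastica.

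With $k=N+1$, the best constant in the operator-norm error bound $c_NL^{k}$ is asymptotic to $(e/4k)^k$. This is smaller than the Taylor remainder constant $1/k!$ by a factor asymptotic to $4^k/\sqrt{2\pi k}$. The guaranteed fidelity reaches zero at $L=2k+O(k^{1/3})$. Under the same cancellation assumption we bound the average infidelity by a normalized moment of the error Hamiltonian, with a constant that is optimal to within a factor of $48$ at every order. The method also improves the Uhrig--Lidar bound for dynamical decoupling by a factor exponential in the number of pulses, when the coupling is no stronger than the bath Hamiltonian.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The cost of quantum error correction depends strongly on the quality of the physical gates, and much of quantum control is devoted to improving them. Composite pulses, dynamical decoupling and dynamically corrected gates do so by removing successive terms from a perturbation series. Such a design comes with a scaling law for weak errors. An error budget needs a fidelity that is guaranteed at the error strength actually present in the device.

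Kosut, Lidar and Rabitz~\cite{KLR} gave a guarantee of this kind for errors that are unknown but bounded. Let $T$ be the gate time, let $\Omega_{\rm unc}$ bound the interaction-picture error Hamiltonian, and put $L=T\Omega_{\rm unc}$. When the control nulls the time average of that Hamiltonian, their theorem gives
\begin{equation}
\label{eq:KLR}
1-\Fwc\le \tfrac12\bigl(e^{L^2/4}-1\bigr)^2
\end{equation}
for all inputs, including those entangled with the bath. Nulling the average is first-order cancellation, and Eq.~\eqref{eq:KLR} is the same for a first-order and a tenth-order design. This leads to the question we study: \emph{exactly how much guaranteed fidelity does each further order of cancellation provide?}

Our main result, Theorem~\ref{thm:main}, answers it with one curve for each order $N$. The curve is a lower bound on the fidelity in every finite dimension, and it is attained by a qubit with a single control and a static $\sigma_z$ error. The gain over a series estimate is already large at second order. At $L=0.3$, Eq.~\eqref{eq:KLR} certifies an infidelity of $2.6\times10^{-4}$ and the Taylor remainder certifies $1.0\times10^{-5}$, whereas the exact worst case is $8.7\times10^{-8}$. Table~\ref{tab} shows the corresponding error budgets.

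\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|}
\hline
Order $N$ & Eq.~\eqref{eq:KLR} & Taylor remainder, Eq.~\eqref{eq:taylor} & Exact limit\\
\hline\hline
1 & 0.237 & 0.168 & 0.298\\
2 & 0.237 & 0.439 & 0.976\\
4 & 0.237 & 1.11 & between 2.78 and 3.23\\
9 & 0.237 & 2.96 & between 9.50 and 10.30\\
\hline
\end{tabular}
\caption{Largest $L$, in radians, for which $1-\Fwc\le10^{-4}$ is guaranteed. The last column is evaluated from Sec.~\ref{sec:ex} for $N\le2$ and from Theorem~\ref{thm:size} otherwise.}
\label{tab}
\end{table}

Two further results accompany the exact curve. Theorem~\ref{thm:size} gives an elementary formula for the worst-case operator-norm error when $L<2(N+1)$. It is correct to within a factor of two at every order. Theorem~\ref{thm:avg} treats the average fidelity. Reference~\cite{KLR} left open the problem of tightening its Frobenius-norm bound, and for gates that are robust to a given order we solve this problem up to an absolute constant.

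The scope of these results is as follows. The errors are Hamiltonian and bounded, which excludes bosonic baths and qubit loss. Sharpness refers to the whole class of gates of order $N$, with no constraint on the control amplitude, and a particular pulse may perform much better than the guarantee. For imperfect cancellation we prove a bound with explicit residual terms, which we do not claim to be sharp.

Sections~\ref{sec:model} and~\ref{sec:fid} define the model and the fidelities. The theorems are stated in Sec.~\ref{sec:main} and interpreted in Sec.~\ref{sec:interp}. Section~\ref{sec:ex} gives the lowest orders in closed form, and Sec.~\ref{sec:end} concludes. The proofs, and the extension to dynamical decoupling, are in the Appendices.

High-order cancellation has a large literature, e.g.,~\cite{BHC,Uhrig,KLV,Zeng,KM}. Rigorous first-order bounds related to Eq.~\eqref{eq:KLR} appear in~\cite{LZK,BFGY,BFKH}. The closest results at arbitrary order are those of Uhrig and Lidar~\cite{UL} and Xia, Uhrig and Lidar~\cite{XUL}, which majorize the Dyson series term by term; see~\cite{ACO} for recent bounds on the Magnus series. Approximation theory has been used to limit decoupling performance~\cite{KEV}, and we borrow from Low, Yoder and Chuang~\cite{LYC} the view of a pulse sequence as a bounded function of the signal strength. The scalar extremal problem that we reach belongs to the classical theory of Akhiezer, Boas, Schaeffer and Meiman~\cite{Akh,BS,Mei}, where hyperelliptic solutions are well known; polynomial analogues are treated in~\cite{LSV}. Our pulses are built from a Lax equation familiar from the Heisenberg ferromagnet and the theory of closed curves~\cite{Takh,GS}. To our knowledge, the exact reduction of the gate problem to the scalar one, and the resulting fidelity limits, are new.

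\section{Uncertainty Modeling}
\label{sec:model}

\subsection{Open bipartite system}

We use the model of~\cite{KLR}. A system and a bath, of finite total dimension $d$, evolve for $t\in[0,T]$ under
\begin{equation}
H(t)=\bigl(H_S(t)+H_S^{\rm coh}(t)\bigr)\otimes I_B+I_S\otimes H_B+H_{SB}.
\end{equation}
Here $H_S(t)$ is the nominal controlled Hamiltonian, $H_S^{\rm coh}(t)$ is a coherent error, and $H_{SB}$ is the coupling. Let $U_S(t)$ and $U_B(t)$ be generated by $H_S(t)$ and $H_B$. \emph{We assume throughout that $U_S(T)$ equals the target gate up to a phase.} The gate error is then generated by
\begin{equation}
\Hi(t)=(U_S\otimes U_B)^\dagger\bigl(H_S^{\rm coh}\otimes I_B+H_{SB}\bigr)(U_S\otimes U_B).
\end{equation}
Our bounds use only that $\Hi$ is Hermitian, bounded and measurable. The size of the error is described by any number
\begin{equation}
\label{eq:L}
L\ge\int_0^T\|\Hi(t)\|\,dt,
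\end{equation}
where $\|\cdot\|$ is the operator norm. One may always take $L=T\Omega_{\rm unc}$.

\subsection{Order of robustness}

For complex $z$, let $\Ui_z(t)$ solve $\partial_t\Ui_z=-iz\Hi(t)\Ui_z$ with $\Ui_z(0)=I$. The physical error unitary is $\Ui\equiv\Ui_1(T)$. The Dyson series is
\begin{equation}
\Ui_z(T)=I+\sum_{j\ge1}z^jD_j,\qquad
D_j=(-i)^j\!\!\int_{T>t_1>\dots>t_j>0}\!\!\Hi(t_1)\cdots\Hi(t_j)\,dt_1\cdots dt_j .
\end{equation}
The gate is \emph{robust to order $N$} if $D_1=\dots=D_N=0$, or equivalently if the first $N$ Magnus terms vanish. Order zero imposes no condition, and order one means that $\Hi$ has zero average. The definition refers to the error actually present, including the evolution of the bath. We write
\begin{equation}
k=N+1
\end{equation}
for the first order that may survive.

\section{Fidelity}
\label{sec:fid}

For a pure system-bath input $\psi$ the fidelity is $F(\psi)=|\langle\psi|\Ui|\psi\rangle|$. Let $\Fwc$ be its minimum and $\Fav\ge\Fwc$ its Haar average. Since $F(\psi)\ge\re\langle\psi|\Ui|\psi\rangle=1-\frac12\|(\Ui-I)\psi\|^2$, we have, as in~\cite{KLR},
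\begin{equation}
\label{eq:fid}
1-\Fwc\le\frac12\|\Ui-I\|^2,\qquad 1-\Fav\le\frac1{2d}\|\Ui-I\|_{\rm F}^2,
\end{equation}
where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

Our benchmark is the standard series estimate. For real $z$, Duhamel's formula and unitarity give $\|\partial_z^k\Ui_z(T)\|\le L^k$. By Taylor's theorem a gate of order $N$ therefore obeys
\begin{equation}
\label{eq:taylor}
\|\Ui-I\|\le L^k/k!.
\end{equation}

\section{Robust Performance Limit at Order $N$}
\label{sec:main}

\subsection{Worst-case fidelity}

\begin{thm}[Exact performance limit]
\label{thm:main}
For every $N\ge0$ there is a polynomial $P_N(x)$, monic of degree $N$ in $x^2$ and with positive coefficients, such that
\begin{equation}
\label{eq:Theta}
\Theta_N(L)=2\int_0^{L/2}\frac{x^N\,dx}{\sqrt{P_N(x)}}
\end{equation}
has the following properties in the model of Sec.~\ref{sec:model}.

(a) Every gate that is robust to order $N$ satisfies
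\begin{equation}
\label{eq:main}
\Fwc\ge F_N(L)\equiv\cos\min\{\Theta_N(L),\pi/2\}.
\end{equation}

(b) There is a real-analytic function $v_N$ on $[0,1]$, independent of $L$, such that the qubit with $H_S(t)=T^{-1}v_N(t/T)\sigma_x$ and $H_S^{\rm coh}=(L/T)\sigma_z$ performs an identity gate that is robust to order $N$. Its error unitary has eigenvalues $e^{\pm i\Theta_N(L)}$, and $\Fwc=|\cos\Theta_N(L)|$, for all $L\ge0$.

(c) If $\Theta_N(L)\le\pi$, then every gate, robust or not, satisfies
\begin{equation}
\label{eq:resid}
\|\Ui-I\|\le2\sin\frac{\Theta_N(L)}2+\sum_{j=1}^N\|D_j\|\sum_{n=0}^{N-j}\frac{(L/2)^n}{n!}.
\end{equation}
\end{thm}

Define $L_N^*$ by $\Theta_N(L_N^*)=\pi/2$. Part (b) gives equality in Eq.~\eqref{eq:main} for $L\le L_N^*$. For larger $L$, an error of strength $L_N^*$ is still allowed by Eq.~\eqref{eq:L} and gives zero fidelity. Thus $F_N(L)$ is the exact minimum for every $L$. Appendix~\ref{app:scalar} obtains $P_N$ from a limit of weighted Chebyshev polynomials.

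\subsection{Size of the limit}

Because $P_N(x)\ge P_N(0)$, Eqs.~\eqref{eq:Theta} and~\eqref{eq:resid} show that a gate of order $N$ obeys
\begin{equation}
\label{eq:cN}
\|\Ui-I\|\le\Theta_N(L)\le c_NL^k,\qquad c_N=\frac{1}{2^Nk\sqrt{P_N(0)}},
\end{equation}
where the first inequality is trivial if $\Theta_N(L)>\pi$. By part (b), $c_N$ is the best possible constant. The next theorem makes it unnecessary to compute $P_N$ in most applications.

\begin{thm}[Explicit estimates]
\label{thm:size}
Let $0<L<2k$, $s=\sqrt{k^2-L^2/4}$ and $\kappa=e^{s}\bigl[L/(2k+2s)\bigr]^k$. Then $\Theta_N(L)<\pi$, $\kappa\le e^{-s^3/3k^2}$, and
\begin{equation}
\label{eq:size}
\kappa\le2\sin\frac{\Theta_N(L)}2\le\kappa\,\min\bigl\{2,\;e^{9k^{2/3}/s}\bigr\}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:asym}
1\le\frac{c_N}{(e/4k)^k}\le\min\bigl\{2,\;e^{9k^{-1/3}}\bigr\},\qquad
|L_N^*-2k|\le5k^{1/3}.
\end{equation}
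\end{thm}

\subsection{Average fidelity}

For a large bath the norm of $\Hi$ can be much greater than its typical eigenvalue. The appropriate frequency for the average fidelity is the normalized moment
\begin{equation}
\Omega_{2k}=\sup_t\Bigl(\frac1d\Tr\,\Hi(t)^{2k}\Bigr)^{1/2k}\le\Omega_{\rm unc}.
\end{equation}

\begin{thm}[Average fidelity]
\label{thm:avg}
In the model of Sec.~\ref{sec:model}, every gate that is robust to order $N$ satisfies
\begin{equation}
\label{eq:avg}
1-\Fav\le\frac1{2d}\|\Ui-I\|_{\rm F}^2\le16\Bigl(\frac{e\,T\Omega_{2k}}{4k}\Bigr)^{2k}.
\end{equation}
For every $N$, and for a qubit with a bath of any finite dimension, the bound on $1-\Fav$ becomes false if $16$ is replaced by a number smaller than $1/3$.
\end{thm}

H\"older's inequality applied to the Taylor remainder also gives a dimension-free bound, namely $(T\Omega_{2k})^{2k}/(2\,k!^2)$. Equation~\eqref{eq:avg} is smaller for all $N\ge2$, by a factor of order $16^k/k$.

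\subsection{Sketch of proof}

The difference $\Ui_z(T)-I$ is an entire function of exponential type at most $L$, is bounded for real $z$, and has a zero of order $k$. We compare instead the evolution forward from $t=0$ with the evolution backward from $t=T$, meeting halfway. This preserves the zero and the norm on the real axis, but it halves the type. An interpolation formula with positive weights then bounds the difference by a scalar Chebyshev-type function. To attain the bound we use $P_N$ as the conserved quantity of a Lax equation, and we identify the resulting qubit propagator by Liouville's theorem. For the average fidelity we apply the same argument to exterior powers, which controls each singular value of $\Ui-I$ separately.

\section{Interpretations}
\label{sec:interp}

\subsection{Two radians per order}

Fix $\delta>0$. By Theorem~\ref{thm:size}, if $L\le(2-\delta)k$ then every gate of order $N$ has an error exponentially small in $N$. If $L\ge2k+5k^{1/3}$, some gate of order $N$ has zero worst-case fidelity. Asymptotically, therefore, each order of cancellation adds two radians to the tolerable time-bandwidth product. Equation~\eqref{eq:taylor} certifies only $1/e$ radians per order.

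\subsection{Imperfect cancellation}

An optimized pulse leaves small nonzero $D_j$, and so does a bath whose dynamics were left out of the design model. Equation~\eqref{eq:resid} shows that these residuals enter additively, with weights at most $e^{L/2}$. It also supplies a stopping rule for pulse optimization. Once the weighted residuals fall below the first term, reducing them further can improve this bound by at most a factor of two.

\subsection{Target gate and bath dimension}

The worst case is the same for every target. Given any nominal control on a system of dimension at least two, embed the Hamiltonian $\Hi$ of Theorem~\ref{thm:main}(b) in a two-dimensional subspace and take $H_S^{\rm coh}=U_S\Hi U_S^\dagger$.

The worst case is also the same for every bath dimension. The pulse $v_N$ attains Eq.~\eqref{eq:main} for $H_{SB}=\sigma_z\otimes B$ whenever $[H_B,B]=0$ and $L=T\|B\|\le L_N^*$, as one sees by diagonalizing $B$. The average fidelity, however, can benefit from a large bath. Let $B=(L/Tq_B)\sum_{b=1}^{q_B}\sigma_x^b$, a spin bath of the kind simulated in~\cite{KLR}, with no coherent error. The even moments of a sum of independent signs are at most the Gaussian ones, so $(T\Omega_{2k})^{2k}\le(2k-1)!!\,L^{2k}q_B^{-k}$. At fixed $L$ and $N$, every gate of order $N$ then has average infidelity $O(q_B^{-k})$.

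\section{Single-Qubit Examples}
\label{sec:ex}

At order zero, $P_0=1$ and $\Theta_0=L$, which is the Mandelstam--Tamm speed limit~\cite{MT} in its operator-norm form. At order one, $P_1=x^2+\pi^2/4$ and $\Theta_1=\sqrt{L^2+\pi^2}-\pi$. The extremal pulse is the constant $v_1=\pi$.

Order two is the first case that is not elementary. Let $\KK=\KK(m)$ and $\mathsf E(m)$ be the complete elliptic integrals, and let $m\approx0.82611$ be the unique root of $2\mathsf E(m)=\KK(m)$, so that $\KK\approx2.32105$. Appendix~\ref{app:low} shows that
\begin{equation}
\label{eq:two}
P_2(x)=x^4+2(2m-1)\KK^2x^2+\KK^4,\qquad
v_2(t/T)=4\KK\sqrt m\;{\rm cn}(4\KK t/T\,|\,m).
\end{equation}
Hence every second-order gate, in any finite dimension, obeys the sharp inequality
\begin{equation}
\|\Ui-I\|\le\frac{L^3}{12\KK^2}\approx\frac{L^3}{64.6},
\end{equation}
compared with $L^3/6$ from Eq.~\eqref{eq:taylor}.

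In the geometric formalism of Zeng \emph{et al.}~\cite{Zeng}, a single-axis pulse is proportional to the curvature of a plane error curve. First-order robustness means that the curve closes, and second-order robustness means that it also encloses zero signed area. The pulse $v_1$ traces a circle and $v_2$ traces Euler's figure-eight elastica. Theorem~\ref{thm:main} says that no additional control axes, levels or bath degrees of freedom can produce a lower worst-case fidelity at the same order and the same $L\le L_N^*$.

\section{Concluding Remarks and Outlook}
\label{sec:end}

For bounded Hamiltonian errors and an exact nominal gate, Theorem~\ref{thm:main} gives the best worst-case fidelity guarantee that can be deduced from the order of cancellation and the time-bandwidth product. A better guarantee must use more information about the pulse or the error.

Several questions remain open.
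\begin{itemize}
\item \emph{Average fidelity.} Is the best constant in Eq.~\eqref{eq:avg} the one attained by $v_N$ with a commuting bath?
\item \emph{Bath dynamics.} Appendix~\ref{app:dd} bounds the decoupling error for a constant bath Hamiltonian. What is the exact limit as a function of both $T\|H_B\|$ and $T\|B\|$?
\item \emph{Unbounded baths.} The proofs rely on exponential type. It would be useful to know what replaces $\Theta_N$ when only correlation functions are bounded.
\end{itemize}

\appendix

\section{The Scalar Extremal Problem}
\label{app:scalar}

Throughout this appendix $k=N+1\ge1$ is fixed, and we write $P=P_N$.

\subsection{The extremal function}

The first lemma is of a classical type~\cite{Akh,BS,Mei}. We prove it directly because we need the signs of the coefficients of $P$.

\begin{lem}
\label{lem:S}
There is a real entire function $S(z)=\gamma z^k+\cdots$, with $\gamma>0$, $S(-z)=(-1)^kS(z)$ and only real zeros, that has the following properties. Put $R=S'/z^{N}$.

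(i) $1-S^2=PR^2$, where $P$ is monic of degree $N$ in $z^2$ and has positive coefficients. The zeros of $R$ are real, and the Taylor coefficients of $1/R$ are nonnegative.

(ii) On the real axis $S=\sin\vt$ and $\sqrt P\,R=\cos\vt$, where $\vt(x)=\int_0^xt^NP(t)^{-1/2}dt$. The function $\vt$ is increasing and convex on $[0,\infty)$.

(iii) For large $|z|$, take the branch $\sqrt P\sim z^N$. Then $S=\sin\phi$ and $\sqrt P\,R=\cos\phi$, where $\phi(z)=z+c+O(1/z)$ is analytic and $c$ is real. For all $z$, $|S(z)|\le e^{|\im z|}$.
\end{lem}

\begin{proof}
Let $n=k+2r$ with $r\ge1$, and minimize $\max_{[0,1]}|x^kq(x^2)|$ over monic polynomials $q$ of degree $r$. By the alternation theorem, a multiple $p_n$ of the minimizing $x^kq(x^2)$ satisfies $|p_n|\le1$ on $[-1,1]$ and $p_n(y_j)=(-1)^j$ at points $0<y_0<\dots<y_r\le1$. Counting sign changes shows that all zeros of $p_n$ are real.

The polynomial $p_n'/x^N$ has degree $2r$ and vanishes at $\pm y_0,\dots,\pm y_{r-1}$. It has no other zeros, so $y_r=1$. Hence $(1-x^2)(p_n'/x^N)^2$ divides $1-p_n^2$. With $S_n(z)=p_n(z/n)$ and $R_n=S_n'/z^N$, a comparison of leading terms gives
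\begin{equation}
\label{eq:pell}
1-S_n^2=(1-z^2/n^2)\,Q_nR_n^2,
\end{equation}
where $Q_n$ is even and monic of degree $2N$.

Among the polynomials $x^kq(x^2)$ of degree at most $n$ that are bounded by one on $[-1,1]$, $p_n$ has the largest coefficient of $x^k$. This follows from Lagrange interpolation of $q(0)$ at the nodes $y_j^2$, where the weights have signs $(-1)^j$. Compare $p_n$ with the $k$th power of the Chebyshev polynomial of degree $l$, where $l$ is the largest odd integer not exceeding $n/k$. The coefficient of $z^k$ in $S_n$ is then at least $(l/n)^k$, which tends to $k^{-k}$.

Bernstein's growth estimate $|p_n(x)|\le(|x|+\sqrt{1+|x|^2})^n$ gives $|S_n(z)|\le e^{|z|}$. A subsequence therefore converges locally uniformly to a function $S$ with $\gamma>0$ and $|S|\le1$ on the real axis. By Hurwitz's theorem $S$ and $R$ have only real zeros. Since $R(0)>0$, Eq.~\eqref{eq:pell} shows that $Q_n$ converges near zero, and hence coefficientwise, to an even monic $P$ with $1-S^2=PR^2$.

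The function $R$ is even and of exponential type, so $R=R(0)\prod_{\xi>0}(1-z^2/\xi^2)$, the product being over its positive zeros. The product is not empty, because $S$ is bounded on the real axis. Thus $1/R$ and $1/R^2$ are series in $z^2$ with positive coefficients. Since $P=R^{-2}+O(z^{2k})$, the polynomial $P$ is a truncation of the second series. This proves (i).

On the real axis put $C=\sqrt P\,R$. Then $S'=\vt'C$, and differentiating $S^2+C^2=1$ gives $C'=-\vt'S$. As $S(0)=0$ and $C(0)=1$, we get $S=\sin\vt$ and $C=\cos\vt$. By (i), $\vt'=(P/x^{2N})^{-1/2}$ is positive and nondecreasing for $x>0$. This proves (ii).

For large $|z|$ we have $z^N/\sqrt P=1+O(z^{-2})$. Hence $\vt$ continues from the positive axis to a single-valued function $\phi$ of the stated form. In particular $S$ has exponential type one, and the Phragm\'en--Lindel\"of theorem gives the last assertion.
\end{proof}

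Define $x_*>0$ by $\vt(x_*)=\pi/2$. By (ii), the zeros $\xi$ of $R$ are simple and satisfy
\begin{equation}
\label{eq:nodes}
|\xi|\ge x_*,\qquad S(\xi)=\pm1,\qquad S''(\xi)=-\vt'(\xi)^2S(\xi).
\end{equation}
In the notation of the main text, $\Theta_N(L)=2\vt(L/2)$.

\subsection{A comparison inequality}

\begin{lem}
\label{lem:comp}
Let $f(z)=\sum_jf_jz^j$ be a matrix-valued entire function with $\|f(z)\|\le e^{|\im z|}$. Then
\begin{equation}
\|f(x)\|\le S(x)+\sum_{j=0}^{N}\|f_j\|x^j,\qquad0\le x\le x_*.
\end{equation}
\end{lem}

\begin{proof}
By continuity we may assume $0<x<x_*$. Integrate $f(z)/[(z-x)zS'(z)]$ around the rectangle with sides $\re z=-c\pm n\pi$ and $\im z=\pm n$. By Lemma~\ref{lem:S}(iii), for large $n$ the modulus $|S'(z)|$ is at least a fixed multiple of $e^{|\im z|}$ on this contour, so the integral is $O(1/n)$. We have $zS'=z^kR$. Writing $1/R=\sum_l\rho_lz^l$ and summing the residues at $x$, at the zeros $\xi$ and at $0$ gives
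\begin{equation}
\label{eq:interp}
f(x)=\sum_\xi w_\xi\,S(\xi)f(\xi)+\sum_{j=0}^Nf_jx^j\Bigl[R(x)\sum_{l=0}^{N-j}\rho_lx^l\Bigr],
\qquad
w_\xi=\frac{xS'(x)}{\vt'(\xi)^2\,\xi(\xi-x)} .
\end{equation}
Every $w_\xi$ is positive by Eq.~\eqref{eq:nodes}, and the choice $f=S$ shows that $\sum_\xi w_\xi=S(x)$. Each square bracket lies in $[0,1]$, because $\rho_l\ge0$ and $\sum_l\rho_lx^l=1/R(x)$. Taking norms completes the proof.
\end{proof}

By Lemma~\ref{lem:comp}, any two subsequential limits in the proof of Lemma~\ref{lem:S} bound each other for small $x>0$. They therefore coincide, and $S(z)=\lim_np_n(z/n)$.

\subsection{Explicit estimates}

For $0<x\le a$ define
\begin{equation}
\kappa_a(x)=e^{s}\Bigl(\frac{x}{a+s}\Bigr)^k,\qquad s=\sqrt{a^2-x^2}.
\end{equation}
The function $\kappa_k$ is Kapteyn's majorant of the Bessel function $J_k$~\cite{Watson}. For $a=k$ we have
\begin{equation}
\label{eq:kap}
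\ln\kappa_k(x)=s-k\,{\rm artanh}(s/k)\le-\frac{s^3}{3k^2},\qquad
\kappa_k(x)\le\Bigl(\frac{ex}{2k}\Bigr)^k .
\end{equation}
The second inequality holds because $e^s(k+s)^{-k}$ increases with $s$. The ratio of its two sides tends to one as $x\to0$.

\begin{lem}
\label{lem:kap}
We have $x_*\ge k$, $\vt(k)\ge\pi/6$ and $\vt'(k)\ge\frac19k^{-1/3}$. For $0<x<k$ and $s=\sqrt{k^2-x^2}$,
\begin{equation}
\label{eq:kap2}
1\le\frac{2S(x)}{\kappa_k(x)}\le\min\bigl\{2,\;e^{9k^{2/3}/s}\bigr\}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Upper bound by two.} Let $g_a(s)=e^{-s}(a+s)^kS(z)/z^k$, where $z^2=a^2-s^2$. This is an entire function of $s$, since $S(z)/z^k$ is even. It is bounded on $\re s\ge0$, since $z=\pm is+O(1/s)$. For real $u$ we have $|g_a(iu)|=|S(t)|\le1$, where $t=\sqrt{a^2+u^2}$. Hence $|g_a|\le1$ on the half-plane. Taking $a=k$ gives $|S|\le\kappa_k<1$ on $(0,k)$, and so $x_*\ge k$.

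\emph{Poisson formula.} If $a\le x_*$, then $g_a$ has no zeros in $\re s>0$. It is analytic across the imaginary axis, and $|g_a(s)|\to1/2$ as $s\to+\infty$ by Lemma~\ref{lem:S}(iii). Its inner factor is therefore constant, and $\ln|g_a|$ is the Poisson integral of its boundary values~\cite{Garnett}. For $0<x<a$ this reads
\begin{equation}
\label{eq:poisson}
\ln\frac{2S(x)}{\kappa_a(x)}=\frac2\pi\int_0^\infty\frac{s\ln|2S(t)|}{s^2+u^2}\,du
=\int_{\vt(a)}^\infty w\,\ln|2\sin\vt|\,d\vt,\qquad
w=\frac2\pi\,\frac{s}{s^2+u^2}\,\frac{t}{u\,\vt'(t)} .
\end{equation}
Because $\vt$ is convex, $w$ decreases to zero as a function of $\vt=\vt(t)$. The primitive $\Lambda(\vt)=\int_{\pi/6}^\vt\ln|2\sin y|\,dy$ has period $\pi$, with its minimum at $\pi/6$ and its maximum at $5\pi/6$. Thus $0\le\Lambda\le\Lambda(5\pi/6)<1.015$.

\emph{Lower bound.} Choose $a$ with $\vt(a)=\pi/6$. Integration by parts turns Eq.~\eqref{eq:poisson} into $\int\Lambda\,(-dw)\ge0$. There is no boundary term at $\pi/6$, where $\Lambda$ has a double zero and $w$ has an inverse square-root singularity. Thus $2S(x)\ge\kappa_a(x)$ for $x<a$. Since $\partial_a\ln\kappa_a(x)=(a-k)/\sqrt{a^2-x^2}$, we also have $\kappa_a(x)\ge\kappa_k(x)$ for $x<\min\{a,k\}$. For $a\le x<k$ we simply use $2S(x)\ge1\ge\kappa_k(x)$. This proves the lower bound in Eq.~\eqref{eq:kap2}. Letting $x\to k$ gives $\vt(k)\ge\pi/6$.

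\emph{Slope.} Let $h=\min\{k,3k^{1/3}\}$. If $h=k$, then $\vt(k-h)=0$. Otherwise $k^2-(k-h)^2\ge3k^{4/3}$, so Eq.~\eqref{eq:kap} gives $S(k-h)\le e^{-\sqrt3}$ and $\vt(k-h)<0.18$. By convexity, $\vt'(k)\ge(\pi/6-0.18)/h\ge\frac19k^{-1/3}$.

\emph{Refined upper bound.} Take $a=k$ in Eq.~\eqref{eq:poisson} and split the integral at $u=k^{2/3}$. The first part is at most $(2\ln2/\pi)k^{2/3}/s$. After integration by parts, the second is at most $1.015$ times the value of $w$ at the splitting point. There $t\le\sqrt2\,k$, so $w\le(18\sqrt2/\pi)k^{2/3}/s$. The sum of the two parts is less than $9k^{2/3}/s$.
\end{proof}

We shall also use the following consequence, valid for matrix-valued entire $f$ and every integer $k\ge1$:
\begin{equation}
\label{eq:power}
\|f(z)\|\le e^{\ell|\im z|}\ \text{ and }\ f(z)=O(z^k)\text{ at }0
\quad\Longrightarrow\quad\|f(1)\|\le\Bigl(\frac{e\ell}{2k}\Bigr)^k .
\end{equation}
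For $0<\ell<k$, apply Lemmas~\ref{lem:comp} and~\ref{lem:kap} to $f(z/\ell)$ and use Eq.~\eqref{eq:kap}. For $\ell\ge k$ the right side exceeds one, and for $\ell=0$ the function $f$ vanishes.

\section{Proof of the Worst-Case Limit}
\label{app:main}

\subsection{The bound: Theorem~\ref{thm:main}(a) and (c)}

We may assume $L>0$. Choose $t_0$ so that $\|\Hi\|$ has integral at most $L/2$ over each of $[0,t_0]$ and $[t_0,T]$. Define
\begin{equation}
\label{eq:G}
A(z)=\Ui_z(t_0),\qquad C(z)=\Ui_z(t_0)\Ui_z(T)^{-1},\qquad
G(z)=\tfrac12(A-C)=\tfrac12C(z)\bigl(\Ui_z(T)-I\bigr).
\end{equation}
Thus $A$ propagates forward from $0$ to $t_0$, and $C$ propagates backward from $T$ to $t_0$. A solution of $\dot\psi=-iz\Hi\psi$ satisfies $\partial_t\|\psi\|^2=2\im z\,\langle\psi|\Hi|\psi\rangle$. Hence $A$, $C$ and $G$ all have norm at most $e^{L|\im z|/2}$.

If $\Theta_N(L)\le\pi$, then $L/2\le x_*$. Apply Lemma~\ref{lem:comp} to $f(z)=G(2z/L)$ at $x=L/2$. Since $C(1)$ is unitary,
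\begin{equation}
\|\Ui-I\|=2\|G(1)\|\le2S(L/2)+2\sum_{j=0}^N\|G_j\|,
\end{equation}
where the $G_j$ are the Taylor coefficients of $G$. By its Dyson series, the $n$th Taylor coefficient of $C$ has norm at most $(L/2)^n/n!$. Multiplying the two series in Eq.~\eqref{eq:G} gives (c). Part (a) follows from (c) and Eq.~\eqref{eq:fid} when $\Theta_N(L)\le\pi/2$, and it is trivial otherwise.

\subsection{The extremal pulse: Theorem~\ref{thm:main}(b)}

For $N=0$ take $v_0=0$. From now on let $N\ge1$.

\paragraph*{Construction.} The polynomial $P$ has no real zeros. Let $q$ be its monic factor containing the $N$ zeros in the upper half-plane, and write $q=a+ib$ with real polynomials $a$ and $b$. Then $a^2+b^2=P$. The zeros of $q$ are symmetric under $z\mapsto-\bar z$, so $a$ has the parity of $N$ and $b$ has the opposite parity. Let $X(z,\tau)=\sum_{j=0}^NX_j(\tau)z^j$ solve
\begin{equation}
\label{eq:lax}
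\partial_\tau X=-iz[X_N,X],\qquad X(z,0)=a(z)\sigma_z+b(z)\sigma_x .
\end{equation}
In components, $\dot X_0=0$ and $\dot X_j=-i[X_N,X_{j-1}]$. For real $z$ the flow is a unitary conjugation, so $X^2=P(z)I$ at all times. The solution is therefore bounded, global and real analytic.

The component equations preserve the following pattern: $X_j$ is a real combination of $\sigma_y$ and $\sigma_z$ when $N-j$ is even, and a real multiple of $\sigma_x$ when $N-j$ is odd. In particular $X_{N-1}=u(\tau)\sigma_x$, and $\dot X_N=i[u\sigma_x,X_N]$ with $X_N(0)=\sigma_z$. Set $v_N(y)=2u(2y)$. The control $T^{-1}v_N(t/T)\sigma_x$ then gives $U_S(t)^\dagger\sigma_zU_S(t)=X_N(2t/T)$. Consequently
\begin{equation}
\Ui_z(T)=V(zL/2,2),\qquad\text{where}\quad\partial_\tau V=-izX_N(\tau)V,\quad V(z,0)=I.
\end{equation}

\paragraph*{The propagator.} We claim that $V(z,2)$ equals
\begin{equation}
\label{eq:M}
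M(z)=\bigl(1-2S(z)^2\bigr)I-2iS(z)R(z)X(z,0).
\end{equation}
By Lemma~\ref{lem:S}(i), $\det M=1$, so $V(z,2)M(z)^{-1}$ is entire. For large $|z|$, the projections $\Pi_\pm=\frac12\bigl(I\pm X(z,0)/\sqrt P\bigr)$ are bounded, and Lemma~\ref{lem:S}(iii) gives $M^{-1}=\sum_\pm e^{\pm2i\phi}\Pi_\pm$.

Put $Y_\pm(\tau)=e^{\pm iz\tau}V(z,\tau)\Pi_\pm$. Equation~\eqref{eq:lax} implies $X(z,\tau)V=VX(z,0)$, and so $XY_\pm=\pm\sqrt P\,Y_\pm$. Therefore
\begin{equation}
\partial_\tau Y_\pm=-iz\bigl(X_N-X/\sqrt P\bigr)Y_\pm .
\end{equation}
The coefficient on the right is bounded as $|z|\to\infty$, uniformly in $\tau$. By Gronwall's inequality $Y_\pm(2)$ is bounded, and hence so is
\begin{equation}
V(z,2)M(z)^{-1}=\sum_\pm e^{\pm2i(\phi(z)-z)}Y_\pm(2).
\end{equation}
By Liouville's theorem this function equals its value $I$ at $z=0$, which proves the claim.

\paragraph*{Conclusion.} Since $S=O(z^k)$, the gate is robust to order $N$. For real $x$ we have $M(x)=\cos(2\vt)\,I-i\sin(2\vt)\,X(x,0)/\sqrt{P(x)}$. The matrix $X(x,0)/\sqrt{P(x)}$ is Hermitian with eigenvalues $\pm1$. Taking $x=L/2$ gives the stated eigenvalues and fidelity. Finally, $M$ commutes with $X(z,0)$, so $X(z,2)=X(z,0)$. Thus $U_S(T)$ commutes with $\sigma_z$ as well as $\sigma_x$, and $U_S(T)=\pm I$. \hfill$\square$

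\subsection{Proof of Theorem~\ref{thm:size}}

Equation~\eqref{eq:size} and the two assertions before it follow from Lemma~\ref{lem:kap} and Eq.~\eqref{eq:kap} at $x=L/2$. Letting $L\to0$ gives the bounds on $c_N$.

Now let $x=L_N^*/2$, so that $\vt(x)=\pi/4$. If $x\ge k$, convexity and Lemma~\ref{lem:kap} give $x-k\le9k^{1/3}(\pi/4-\pi/6)<2.5k^{1/3}$. If $x<k$, then $2^{-1/2}=S(x)\le e^{-s^3/3k^2}$, and so $k-x\le s^2/k<1.1k^{1/3}$. \hfill$\square$

\subsection{The lowest orders}
\label{app:low}

For $N\ge1$ the least period of $X$ in $\tau$ is $2$. To see this, suppose that $2/n$ is a period for a positive integer $n$. Then $M(z)=V(z,2/n)^n$. The leading term of $M-I$ has norm $2\gamma|z|^k$, so that of $V(z,2/n)-I$ has norm $2\gamma|z|^k/n$. Theorem~\ref{thm:main}(c), applied on $[0,2/n]$, bounds the latter by $2\gamma|z/n|^k$. Since $k\ge2$, we must have $n=1$.

For $N=1$, $u$ is constant and $P=z^2+u^2$. The matrix $X_1$ rotates at angular frequency $2|u|$, so $|u|=\pi/2$.

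For $N=2$, we have $q=z^2-\rho^2+iu(0)z$ with $\rho>0$. Put $m=u(0)^2/4\rho^2$, so that $P=z^4+2(2m-1)\rho^2z^2+\rho^4$. Writing $X_2=\cos\alpha\,\sigma_z+\sin\alpha\,\sigma_y$ turns Eq.~\eqref{eq:lax} into the pendulum equations
\begin{equation}
\dot\alpha=2u,\qquad\dot u=-2\rho^2\sin\alpha,\qquad\dot\alpha^2=16\rho^2\bigl(m-\sin^2(\alpha/2)\bigr).
\end{equation}
The motion is periodic, which excludes $m=1$. Also, $D_1=0$ requires $\cos\alpha$ to have zero mean. This excludes $m>1$, because a rotating pendulum moves faster where $\cos\alpha$ is larger, which makes the mean negative.

Hence $m<1$, and $\sin(\alpha/2)=\pm\sqrt m\,{\rm sn}(2\rho\tau|m)$. The mean of $\cos\alpha=2\,{\rm dn}^2(2\rho\tau|m)-1$ is $2\mathsf E/\KK-1$, so $2\mathsf E=\KK$. The least period is $2\KK/\rho=2$, so $\rho=\KK$ and $u=\pm2\KK\sqrt m\,{\rm cn}(2\KK\tau|m)$. The sign of the pulse is immaterial, since conjugation by $\sigma_z$ reverses it. This proves Eq.~\eqref{eq:two}.

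\section{Proof of the Average Fidelity Bound}
\label{app:avg}

Define $A$, $C$ and $G$ by Eq.~\eqref{eq:G}, now with $t_0=T/2$. Let $\sv_1\ge\sv_2\ge\cdots$ denote singular values, and set
\begin{equation}
\alpha_j=\int_0^{T/2}\sv_j(\Hi(t))\,dt,\qquad\alpha'_j=\int_{T/2}^T\sv_j(\Hi(t))\,dt .
\end{equation}
Arrange these $2d$ numbers as $\mu_1\ge\mu_2\ge\cdots$, and let $\bar\mu_r=(\mu_1+\dots+\mu_r)/r$. Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
\sum_r\mu_r^{2k}\le2d\,(T\Omega_{2k}/2)^{2k}.
\end{equation}

On the $l$th exterior power, $\Hi$ induces a Hermitian generator of norm at most $\sum_{j\le l}\sv_j(\Hi)$. Hence $\|{\wedge^l}A(z)\|\le\exp\bigl(|\im z|\sum_{j\le l}\alpha_j\bigr)$, and the same holds for $C$ with $\alpha'_j$ in place of $\alpha_j$.

For $1\le r\le d$, expand $(A-C)^{\otimes r}$ into $2^r$ terms. Consider a term with $l$ factors $A$ and $r-l$ factors $C$. An antisymmetric tensor is antisymmetric within each of these two groups of factors, so on such tensors the term has norm at most $\|{\wedge^l}A\|\,\|{\wedge^{r-l}}C\|$. It follows that
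\begin{equation}
\|{\wedge^r}G(z)\|\le e^{r\bar\mu_r|\im z|}.
\end{equation}
Since $G=O(z^k)$, we have $\wedge^rG=O(z^{rk})$. Equation~\eqref{eq:power}, with $rk$ in place of $k$, yields
\begin{equation}
\sv_r(G(1))^r\le\|{\wedge^r}G(1)\|\le(e\bar\mu_r/2k)^{rk}.
\end{equation}
Thus $\sv_r(\Ui-I)\le2(e\bar\mu_r/2k)^k$. Hardy's inequality~\cite{HLP} states that $\sum_r\bar\mu_r^p\le[p/(p-1)]^p\sum_r\mu_r^p$ for $p>1$. For $p=2k$ the constant is at most $4$. Together with Eq.~\eqref{eq:jensen} this gives
\begin{equation}
\|\Ui-I\|_{\rm F}^2\le4\,(e/2k)^{2k}\cdot4\cdot2d\,(T\Omega_{2k}/2)^{2k},
\end{equation}
which is Eq.~\eqref{eq:avg}.

For the converse, use the pulse $v_N$ with $H_{SB}=\lambda\sigma_z\otimes B$, where $B\ne0$ and $[H_B,B]=0$. By Theorem~\ref{thm:main}(b), $\Ui=e^{-i\Phi}$, where $\Phi$ has the eigenvalues $\pm\Theta_N(T|\lambda b|)$ for each eigenvalue $b$ of $B$. The infidelity $1-F(\psi)$ is half the variance of $\Phi$ in $\psi$, up to $O(\|\Phi\|^3)$. Since $\Tr\Phi=0$, the Haar average of this variance is $\Tr\Phi^2/(d+1)$. Therefore, as $\lambda\to0$,
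\begin{equation}
1-\Fav=(1+o(1))\,\frac{d}{2(d+1)}\,c_N^2\,(T\Omega_{2k})^{2k}.
\end{equation}
The assertion follows from $d\ge2$ and $c_N\ge(e/4k)^k$. \hfill$\square$

\section{Extension to Dynamical Decoupling}
\label{app:dd}

In dynamical decoupling the order is counted jointly in the bath Hamiltonian and the coupling, and terms that act only on the bath are allowed to survive. For a dephasing qubit with ideal $\pi$ pulses, the toggling-frame Hamiltonian is $I\otimes H_B+y(t)\sigma_z\otimes B$ with $y(t)=\pm1$. The propagator has the form $I\otimes B_++\sigma_z\otimes B_-$, and $B_-$ is the error.

Uhrig's sequence~\cite{Uhrig} switches the sign of $y$ at the times $T\sin^2[j\pi/(2N+2)]$, $j=1,\dots,N$. If the whole Hamiltonian is multiplied by $z$, then $B_-(z)=O(z^{N+1})$ for all bounded $H_B$ and $B$~\cite{YL,UL}. Put $\beta=T\|H_B\|$, $J=T\|B\|$ and $\ell=\beta+J$.

\begin{cor}
For Uhrig's sequence with $N\ge1$ ideal pulses and any finite-dimensional dephasing bath,
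\begin{equation}
\label{eq:udd}
\|B_-\|\le\min\Bigl\{\Bigl(\frac{e\ell}{2k}\Bigr)^k,\;J\Bigl(\frac{e\ell}{2N}\Bigr)^N\Bigr\}.
\end{equation}
If $J\le\beta$, the right side is at most $5\sqrt k\,2^{-N}$ times the bound
$\Delta_N=\sum_{n>N}[(\beta+J)^n-(\beta-J)^n]/(2\,n!)$ of Ref.~\cite{UL}.
\end{cor}

\begin{proof}
We may assume $J>0$. The operator $B_-(z)$ is half the difference of the propagators generated by $z(H_B\pm y(t)B)$. By the triangle inequality and Duhamel's formula, $\|B_-(z)\|\le\min\{1,J|z|\}\,e^{\ell|\im z|}$. Applying Eq.~\eqref{eq:power} to $B_-(z)$ and to $B_-(z)/(Jz)$ gives Eq.~\eqref{eq:udd}.

For $J\le\beta$ we have $1-(1-2J/\ell)^k\ge(1-e^{-1})\min\{1,2kJ/\ell\}$. The first term of $\Delta_N$ is therefore at least $(1-e^{-1})\min\{\ell^k/(2\,k!),\,J\ell^N/N!\}$. The comparison now follows from $(e/n)^n\le e\sqrt n/n!$.
\end{proof}

The exponential gain $2^{-N}$ cannot be improved. Take $H_B=(\beta/T)\sigma_z$ and $B=(J/T)\sigma_x$. In the variable $x=2t/T-1$, the switching function is, up to an overall sign, the sign of the $N$th Chebyshev polynomial of the second kind. Its moments on $[-1,1]$ vanish below degree $N$, and its $N$th moment has modulus $2^{1-N}$. Hence
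\begin{equation}
\lim_{J\to0}\frac{\|B_-\|}{J}=\frac12\Bigl|\int_{-1}^1y\,e^{i\beta x}dx\Bigr|=\frac{(\beta/2)^N}{N!}+O(\beta^{N+1}).
\end{equation}
The leading term is within a factor $e\sqrt N$ of the bound given by Eq.~\eqref{eq:udd}.

\end{document}
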